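# Accelerating Mini-Batch Semi-Stochastic Gradient Descent without Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the mS2GD method of Konečný, Liu, Richtárik and Takáč becomes if its stepsize and epoch length may vary between epochs, with the update rule left as it is. We give a schedule that lowers the work from $O((n+\kappa)\log(1/\epsilon))$ to $\tilde O((n+n^{1-\theta}\kappa^{\theta})\log(1/\epsilon))$, where $\theta=\log_{1+\sqrt2}2\approx0.786$. The guarantee holds for the last iterate and any convex regularizer, and it extends to every mini-batch size. Lazy updates for sparse data carry over unchanged. We also show that the exponent of the underlying rate for convex problems is optimal among predetermined stepsize sequences whose stochastic steps stay in the usual range.

## I. Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\ P(x)=F(x)+R(x),\qquad F(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
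where each $f_i$ is convex and $L$-smooth, and $R$ is convex. If $P$ is $\mu$-strongly convex, we write $\kappa=L/\mu$. Work is the number of component gradients evaluated.

### A. Semi-stochastic methods

An epoch of SVRG [2], S2GD [3] or Prox-SVRG [4] consists of one full gradient followed by many cheap stochastic steps. These methods reach relative accuracy $\epsilon$ with $O((n+\kappa)\log(1/\epsilon))$ work. Their mini-batch version, mS2GD, was analyzed in [1], where the bound is optimized over a constant stepsize and a constant maximal epoch length.

A better dependence on $\kappa$ has so far come from adding momentum or extrapolation [5]–[7]. The authors of [1] raise two concerns about this route: errors may accumulate, and the implementation for sparse data may be lost.

### B. Acceleration by stepsizes

For deterministic gradient descent, momentum is not the only option. The silver stepsizes of Altschuler and Parrilo [8] need $O(\kappa^\theta\log(1/\epsilon))$ iterations, where
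$$\rho=1+\sqrt2,\qquad\theta=\log_\rho2.$$
Such schedules can be built by concatenation [9], [10], and they extend to proximal gradient descent [11]. On problem (1) they cost $n\kappa^\theta\log(1/\epsilon)$, which is worse than mS2GD unless $\kappa$ exceeds roughly $n^{4.68}$. Long steps have also been studied for SGD with bounded variance, where a noise term remains in the bound [12].

### C. The question

The first step of every mS2GD epoch is taken at the reference point, so it uses the exact gradient. An epoch of length one can therefore take a very long step without adding sampling noise. This suggests the question:

*Can mS2GD be accelerated through its own parameters, and if so, by how much?*

The difficulty is that a long step magnifies the noise left by earlier stochastic steps. Moreover, the inequalities behind silver stepsizes are equalities for linear functions, so they have no uniform slack with which to absorb errors.

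## II. Contributions

**An accelerated schedule.** For mini-batch size $b$, put $\tilde n=n(1+\ln(n/b))$. Our schedule has expected work
$$O\big((\tilde n+\tilde n^{1-\theta}(b\kappa)^\theta)\log(1/\epsilon)\big).\tag{2}$$
To our knowledge, the best previous bound obtained by tuning these methods, for $\kappa\ge n$, was $\min\{\kappa,n\kappa^\theta\}\log(1/\epsilon)$. With $b=1$, (2) improves on it by a power of $n$ whenever $\kappa\ge n^{1+c}$ for a fixed $c>0$.

**A matching exponent.** The bound (2) comes from a rate $W^{-1/\theta}$ in the work $W$ for convex problems. Theorem 3 shows that this exponent cannot be improved within a natural class of schedules. In particular, such schedules cannot match the optimal momentum methods.

Several ingredients are borrowed. Inequality (3) below is a proximal, in-expectation form of the invariants in [9], [10], and Lemma 2 adapts their concatenation rule. Ending epochs by coin flips is as in [13], and growing epochs appear in [14]. Comparing the last iterate with earlier ones is a device from [15]. Our main new step is Lemma 1: a stochastic run with logarithmically many full gradients satisfies (3) with no error term. The sources of the lower-bound technique are given in Appendix C.

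## III. The Algorithm

### A. Epochs

An epoch of mS2GD sets the reference point $w$ to the current iterate and computes $\nabla F(w)$. It then repeats
$$G=\nabla F(w)+\frac1b\sum_{j\in A}\big(\nabla f_j(y)-\nabla f_j(w)\big),\qquad y\leftarrow\operatorname{prox}_{hR}(y-hG),$$
where $A$ is a fresh, uniformly random subset of $\{1,\dots,n\}$ of size $b$. We change only the stepsize of each epoch and the law of its length.

### B. Blocks and long steps

A *block* consists of $N$ steps with stepsize $h$. Before step $t\in\{0,\dots,N-1\}$, a new epoch starts, independently of the past, with probability
$$\pi_t=1/\ell_t,\qquad \ell_t=\max\{1,m_t/12\},\qquad m_t=\min\{t,N-t\}.$$
Thus $\pi_0=1$, and epochs are short near both ends of the block. Consecutive blocks are separated by an epoch of length one with a long stepsize. Let $\nu(i)$ be the largest integer such that $2^{\nu(i)}$ divides $i$.

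**Algorithm 1: a cycle of depth $k$**

Input: $x\in\mathbb R^d$ and parameters $b,h,N,k$. For $i=1,\dots,2^k$:

1. Run a block from $y_0=x$, and set $x\leftarrow y_N$.
2. If $i<2^k$, set $H=\rho^{\nu(i)-1}hN$ and $x\leftarrow\operatorname{prox}_{HR}(x-H\nabla F(x))$.

Output: $x$.

The sequence of stepsizes is deterministic. No iterates are averaged or extrapolated.

## IV. Analysis

### A. Assumptions

**Assumption 1.** The function $R$ is proper, closed and convex. Each $f_i$ is convex with an $L$-Lipschitz gradient, $n\ge2$, and $P$ has a minimizer $x_*$.

**Assumption 2** (for Corollary 2 only). The function $P$ is $\mu$-strongly convex.

As in [1], let $\alpha(b)=\frac{n-b}{b(n-1)}\le1$. All random variables below take finitely many values.

### B. Main result

Say that a randomized procedure has **length** $S>0$ if, from every $x\in\mathbb R^d$, its output $x^+$ has a subgradient $v^+\in\partial P(x^+)$ such that, for all $z\in\operatorname{dom}R$,
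$$\mathbf E\Big[2S\big(P(x^+)-P(z)\big)+\|x^+-z\|^2+S^2\|v^+\|^2\Big]\le\|x-z\|^2.\tag{3}$$
For example, the exact map $\operatorname{prox}_{SP}$ has length $S$.

**Lemma 1.** If $0<hL\le1/2$ and $40hL\alpha(b)\le1$, then a block has length $hN$.

**Lemma 2.** Suppose a procedure has length $S$. Run it, take one proximal gradient step with stepsize $S/\rho$, and run it again with fresh randomness. The combined procedure has length $\rho S$.

The constant $L$ plays no role in Lemma 2. We can therefore start the recursion from a whole block, whose length is far larger than $1/L$.

**Theorem 1.** Let Assumption 1 hold, and choose
$$h=\frac1{L\max\{2,40\alpha(b)\}},\qquad N=\lceil\tilde n/b\rceil.$$
A cycle of depth $k$ has length $\rho^khN$ and expected work at most $55\cdot2^k\tilde n$. Its output satisfies
$$\mathbf E[P(x^+)-P(x_*)]\le\frac{20\,bL\|x-x_*\|^2}{\tilde n\,\rho^k}.\tag{4}$$

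In terms of the budget $W=55\cdot2^k\tilde n$, the error is
$$O\Big(\frac{bL\|x-x_*\|^2}{\tilde n}\Big(\frac{\tilde n}{W}\Big)^{1/\theta}\Big),\qquad 1/\theta\approx1.272.\tag{5}$$
The proofs are in Appendix B.

### C. Convergence rate

**Corollary 2.** Let Assumptions 1 and 2 hold, with $x_0\in\operatorname{dom}R$ and $0<\epsilon\le1/2$. Let $k\ge0$ be the smallest integer with $\rho^k\ge80b\kappa/\tilde n$. After $\lceil\log_2(1/\epsilon)\rceil$ cycles,
$$\mathbf E[P(x)-P(x_*)]\le\epsilon\,[P(x_0)-P(x_*)],$$
and the expected work is bounded by (2).

### D. Special cases and mini-batch speedup

For $b=1$, the work is $\tilde O((n+n^{1-\theta}\kappa^\theta)\log(1/\epsilon))$. For $b=n$, a block is one exact step, and we recover the order $n\kappa^\theta\log(1/\epsilon)$ of [11].

If $b$ gradients are evaluated in parallel, the expected number of rounds is
$$O\big((\tilde n/b+(\tilde n/b)^{1-\theta}\kappa^\theta)\log(1/\epsilon)\big).$$
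This decreases over the whole range $1\le b\le n$. The guarantee of [1] needs order $\kappa$ sequential steps for every $b$.

### E. Optimality of the exponent

**Theorem 3.** For every $\eta\in(0,\theta)$ there is $c_\eta>0$ with the following property. Fix stepsizes $h_1,\dots,h_T>0$. Suppose that after at most $K$ of them are removed, the others sum to at most $m/L$. Then there is a convex $L$-smooth $F$ such that, with $R$ the indicator of the nonnegative orthant, the iterates $x_t=\operatorname{prox}_{h_tR}(x_{t-1}-h_t\nabla F(x_{t-1}))$ from some $x_0\ne x_*$ satisfy
$$P(x_T)-P(x_*)\ge\frac{c_\eta L\|x_0-x_*\|^2}{(m+K+1)(K+1)^{1/\eta-1}}.$$

To apply this to mS2GD, take $f_i=F$ for all $i$, so that every $G$ is exact. Consider any predetermined stepsize sequence that keeps the restriction $h\le1/L$ of [1], except at steps that always open an epoch. With work $W\ge n$, we may take $K\le W/n$ and $m\le W/b$. The error is then
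$$\Omega\Big(\frac{bL\|x_0-x_*\|^2}{n}\Big(\frac nW\Big)^{1/\eta}\Big)\qquad\text{for every }\eta<\theta,$$
which matches the exponent in (5) for every $b$. If batch sizes may vary, and stochastic steps may be as long as $b/L$, then $m\le W$ and the bound for $b=1$ applies.

Theorem 3 concerns the last iterate and the convex rate (5). It does not cover random or adaptive stepsizes, and we do not claim a strongly convex version.

### F. Comparison with momentum methods

The table omits logarithmic factors. The case $\kappa=n^2$ is the ill-conditioned example used in [1].

| Method | Momentum | Work | At $\kappa=n^2$ |
|---|---|---|---|
| mS2GD, constant parameters [1] | no | $n+\kappa$ | $n^2$ |
| Silver proximal gradient [11] | no | $n\kappa^\theta$ | $n^{2.57}$ |
| **Algorithm 1, $b=1$** | no | $n+n^{1-\theta}\kappa^\theta$ | $n^{1.79}$ |
| Acc-Prox-SVRG [5] | yes | $n+\min\{\kappa,n\sqrt\kappa\}$ | $n^2$ |
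| Catalyst, Katyusha [6], [7] | yes | $n+\sqrt{n\kappa}$ | $n^{1.5}$ |

For $n\log n\ll\kappa\le n^{2.74}$, our bound is asymptotically smaller than that of Acc-Prox-SVRG, the accelerated competitor considered in [1].

## V. Efficient Implementation for Sparse Data

Within each epoch, both the stepsize and $\nabla F(w)$ are constant. The lazy updates of [1, Section V] for linear models therefore apply without modification, including the closed forms for the $\ell_1$ and squared $\ell_2$ regularizers. A stochastic step touches only the coordinates present in its mini-batch. Dense vector operations occur only at epoch boundaries.

## VI. Conclusion

A schedule for the stepsizes and epoch lengths replaces the factor $\kappa/n$ in the number of data passes of mS2GD by $(\kappa/n)^{\theta}$, up to a logarithm. The constants are not optimized, and we make no claim about practical performance. We do not know whether the logarithm in $\tilde n$ is necessary.

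## Appendix A: Technical Results

Define
$$D(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle,\qquad\delta(x,y)=\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2.$$
Convexity and smoothness give the standard bounds
$$\|\nabla F(x)-\nabla F(y)\|^2\le\delta(x,y)\le2LD(x,y).$$
Also, $\delta(x,y)\le2\delta(z,x)+2\delta(z,y)$. By [1, Lemma 4], the noise $\xi=G-\nabla F(y)$ has mean zero and satisfies $\mathbf E\|\xi\|^2\le\alpha(b)\delta(y,w)$.

**Lemma 3 (one step).** Fix $y,w\in\mathbb R^d$, and let $hL\le1/2$. Put
$$y^+=\operatorname{prox}_{hR}(y-hG),\qquad v^+=\nabla F(y^+)+(y-y^+)/h-G\in\partial P(y^+).$$
For every $z\in\operatorname{dom}R$,
$$\mathbf E\big[2h(P(y^+)-P(z))+\|y^+-z\|^2+h^2\|v^+\|^2\big]\le\|y-z\|^2-\tfrac hL\delta(z,y)+2h^2\alpha(b)\delta(y,w).$$

*Proof.* Let $u=y-y^+$ and $e=\nabla F(y)-\nabla F(y^+)$, so that $hv^+=u-h(\xi+e)$. Since $u/h-G\in\partial R(y^+)$,
$$P(z)\ge P(y^+)+D(z,y)+D(y,y^+)-\langle e,u\rangle+\langle u/h-\xi,\,z-y^+\rangle.$$
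Multiplying by $2h$ and completing squares gives
$$\begin{aligned}&2h(P(y^+)-P(z))+\|y^+-z\|^2+h^2\|v^+\|^2\\&\quad\le\|y-z\|^2-2hD(z,y)-2h\langle\xi,y-z\rangle+h^2\|\xi+e\|^2-2hD(y,y^+).\end{aligned}$$
We have $2hD(y,y^+)\ge\frac hL\|e\|^2\ge2h^2\|e\|^2$, so the last two terms total at most $2h^2\|\xi\|^2$. Take expectations. ∎

Within a block, let $w_t$ be the reference point used at step $t$, and let $\sigma_t=\mathbf E\,\delta(y_t,w_t)$. Let $\mathcal F_s$ be the history up to and including the coin at step $s$, before its mini-batch is drawn. Sums over $t\ge s$ end at $N-1$. For $1\le s<N$, put
$$\omega_s=\frac1{(N-s)^2(N-s+1)}.$$

**Lemma 4 (variance in a block).** For every deterministic $z$,
$$\sum_{t\ge0}\sigma_t\le5\sum_{t\ge0}\mathbf E\,\delta(z,y_t).\tag{6}$$
Moreover,
$$\sum_{s=1}^{N-1}\omega_s\sum_{t\ge s}\sigma_t\le10\sum_{s=1}^{N-1}\omega_s\sum_{t\ge s}\mathbf E\,\delta(y_s,y_t).\tag{7}$$

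*Proof.* Let $\beta_s=\sum_{t\ge s}\prod_{i=s+1}^t(1-\pi_i)$ be the expected remaining length of the current epoch. We claim that $\beta_s\le\frac{12}{11}\ell_s$. This holds for $\beta_{N-1}=1$. Since $\ell_{s+1}\le\ell_s+\frac1{12}$, backward induction gives
$$\beta_s=1+(1-\pi_{s+1})\beta_{s+1}\le1+\tfrac{12}{11}(\ell_{s+1}-1)\le\tfrac{12}{11}\ell_s.$$

Let $z$ be $\mathcal F_s$-measurable. For $t>s$, the pair $(z,y_t)$ is independent of the coins at steps $t,t+1,\dots$. Hence
$$\sum_{t\ge s}\mathbf E\,\delta(z,w_t)=\beta_s\mathbf E\,\delta(z,w_s)+\sum_{t>s}\pi_t\beta_t\,\mathbf E\,\delta(z,y_t),$$
and therefore
$$\sum_{t\ge s}\sigma_t\le2\sum_{t\ge s}\mathbf E\,\delta(z,y_t)+\tfrac{24}{11}\sum_{t>s}\mathbf E\,\delta(z,y_t)+2\beta_s\mathbf E\,\delta(z,w_s).\tag{8}$$
For $s=0$ we have $w_0=y_0$ and $\beta_0\le\frac{12}{11}$, which proves (6).

If $\pi_t=1$, then $\sigma_t=0$. Otherwise $\beta_t\le m_t/11$, and
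$$\frac1{\omega_t}\sum_{s=1}^t\omega_s\ge\sum_{i=0}^{m_t-1}\Big(1+\frac i{m_t}\Big)^{-3}\ge m_t\int_0^1\frac{du}{(1+u)^3}=\frac{3m_t}8\ge4\beta_t.$$
Let $Z$ be the left side of (7). Exchanging the order of summation shows that $2\sum_t\omega_t\beta_t\sigma_t\le Z/2$. Now take $z=y_s$ in (8), multiply by $\omega_s$, and sum over $s$. This gives
$$Z\le5\sum_s\omega_s\sum_{t\ge s}\mathbf E\,\delta(y_s,y_t)+Z/2,$$
which is (7). ∎

## Appendix B: Proofs

### A. Proof of Lemma 1

For $t\ge1$, let $v_t\in\partial P(y_t)$ be the subgradient from Lemma 3. Write $P_t=\mathbf EP(y_t)$ and $V_t=\mathbf E\|v_t\|^2$. For $0\le s<N$ and $j=N-s$, define $U_s$ and $e_s$ by
$$h^2j^2U_s=\sum_{t=s+1}^N\big[2h(P_t-P_N)+h^2V_t\big],\qquad e_s=2h^2\alpha(b)\sum_{t\ge s}\sigma_t.$$
Note that $U_{N-1}=V_N$. Sum Lemma 3 over steps $s,\dots,N-1$. For every $\mathcal F_s$-measurable $z\in\operatorname{dom}R$,
$$2hj\big(P_N-\mathbf EP(z)\big)+\mathbf E\|y_N-z\|^2+h^2j^2U_s\le\mathbf E\|y_s-z\|^2+e_s-\frac hL\sum_{t\ge s}\mathbf E\,\delta(z,y_t).\tag{9}$$
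For $s=0$ and deterministic $z$, the last two terms have nonpositive sum by (6). It therefore suffices to prove that $U_0\ge V_N$.

Fix $1\le s<N$, and put
$$r_s=\mathbf E\|y_N-y_s\|^2,\qquad q_s=\frac hL\sum_{t\ge s}\mathbf E\,\delta(y_s,y_t).$$
Taking $z=y_s$ in (9) gives
$$r_s+h^2j^2U_s\le2hj(P_s-P_N)+e_s-q_s.\tag{10}$$
Next take $z=\mathbf E[y_N\mid\mathcal F_s]$. By Jensen's inequality, $\mathbf EP(z)\le P_N$ and $\mathbf E\|y_s-z\|^2\le r_s$. Thus
$$h^2j^2U_s\le r_s+e_s.\tag{11}$$
Finally, $P(y_s)-P(y_N)\le\langle v_s,y_s-y_N\rangle$ gives
$$2hj(P_s-P_N)\le h^2j^2V_s+r_s.\tag{12}$$
Combining (10) with (11), and then (10) with (12), we obtain
$$2h(P_s-P_N)\ge2h^2jU_s+\frac{q_s-2e_s}j,\qquad h^2V_s\ge h^2U_s+\frac{q_s-2e_s}{j^2}.$$
Substitute both bounds into the identity
$$h^2(j+1)^2U_{s-1}=h^2j^2U_s+2h(P_s-P_N)+h^2V_s.$$
The result is $h^2(U_{s-1}-U_s)\ge\omega_s(q_s-2e_s)$. Summing and using (7),
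$$h^2(U_0-V_N)\ge\sum_s\omega_s(q_s-2e_s)\ge\big(1-40hL\alpha(b)\big)\sum_s\omega_sq_s\ge0.\qquad∎$$

### B. Proof of Lemma 2

Put $H=S/\rho$. Let the first run produce $(x_1,v_1)$, the long step produce $x'$, and the second run produce $(x_2,v_2)$. Write $P_i=\mathbf EP(x_i)$, $V_i=\mathbf E\|v_i\|^2$ and $u=x_1-x'$.

We have $u/H-\nabla F(x_1)\in\partial R(x')$ and $v_1-\nabla F(x_1)\in\partial R(x_1)$. Add the subgradient inequalities for $F$ from $x_1$ to $z$, for $R$ from $x_1$ to $x'$, and for $R$ from $x'$ to $z$. The terms with $\nabla F(x_1)$ cancel, leaving
$$H(P(x_1)-P(z))\le H\langle v_1,u\rangle+\langle u,x'-z\rangle.$$
Since $2H\langle v_1,u\rangle-\|u\|^2\le H^2\|v_1\|^2$, it follows that
$$2H(P(x_1)-P(z))+\|x'-z\|^2\le\|x_1-z\|^2+H^2\|v_1\|^2.\tag{13}$$
This holds for every outcome and every $z\in\operatorname{dom}R$. For deterministic $z$, add it to (3) for both runs:
$$2(S+H)(P_1-P(z))+2S(P_2-P(z))+\mathbf E\|x_2-z\|^2+(S^2-H^2)V_1+S^2V_2\le\|x-z\|^2.\tag{14}$$

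We need four more inequalities:
$$\begin{aligned}
\mathbf E\|x'-x_1\|^2&\le H^2V_1,\\
2H(P_1-P_2)+\mathbf E\|x'-x_2\|^2&\le\mathbf E\|x_1-x_2\|^2+H^2V_1,\\
2S(P_2-P_1)+\mathbf E\|x_2-x_1\|^2+S^2V_2&\le\mathbf E\|x'-x_1\|^2,\\
S^2V_2&\le\mathbf E\|x'-x_2\|^2.
\end{aligned}$$
The first two are (13) at $z=x_1$ and $z=x_2$. For the last two, condition on the first run and apply (3) to the second. The third uses $z=x_1$. The fourth uses the conditional mean of $x_2$ as $z$, together with Jensen's inequality. The sum of the four is
$$2(S-H)(P_2-P_1)+2S^2V_2\le2H^2V_1.\tag{15}$$
Add $\rho$ times (15) to (14). The identities
$$\rho(S-H)=S+H,\qquad2\rho H^2=S^2-H^2,\qquad2S+H=\rho S,\qquad1+2\rho=\rho^2$$
turn the result into (3) with length $\rho S$. ∎

### C. Proof of Theorem 1

A cycle of depth $k+1$ consists of two cycles of depth $k$, separated by a step of size $\rho^{k-1}hN$. By Lemmas 1 and 2, depth $k$ gives length $\rho^khN\ge\rho^k\tilde n/(40bL)$. Taking $z=x_*$ in (3) proves (4).

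The expected number of epochs in a block is $\sum_t\pi_t\le25(1+\ln N)$. Since $N\le2\tilde n/b\le2(n/b)^2$, their full gradients cost at most $50\tilde n$ in expectation. The stochastic steps cost $2bN\le4\tilde n$, and the following long step costs $n\le\tilde n$. ∎

### D. Proof of Corollary 2

Strong convexity gives $\|x-x_*\|^2\le\frac2\mu(P(x)-P(x_*))$. By (4), each cycle at least halves the expected gap. Minimality of $k$ gives $2^k=(\rho^k)^\theta\le\max\{1,2(80b\kappa/\tilde n)^\theta\}$, which yields (2). ∎

## Appendix C: The Lower Bound

The strategy follows our recollection of 2026 preprints on unconstrained gradient descent by Ma and Chen, by Jung, Cho and Yun, and especially by Ye and Liu, who show near-optimality of the silver exponent there. We credit to that line of work the chain of planar functions, the turning of the gradient along an arc, and the extremal selection of long steps. These attributions are from memory, and no result of those papers is assumed. Our version charges short steps by their total length, and uses the constraint to switch off links of the chain that have been used.

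### A. One link

**Lemma 5.** Let $0<\varepsilon<1/2$, $\zeta=\sqrt{1-\varepsilon^2}$ and $\gamma=\zeta-\varepsilon$. There is $c=c(\varepsilon)\ge1$ with the following property. For any finite list of stepsizes with sum $U$, there exist a convex $1$-smooth $\phi:\mathbb R^2\to[0,\infty)$ and numbers $0<A\le U+c$ and $B\ge0$ such that:

1. $\phi(a,a')=0$ whenever $a\le0\le a'$.
2. Gradient descent from $(A,0)$ with these stepsizes stays in $\{a>0,\ 0\le a'\le B\}$.
3. One further step of any size $H\ge c$ reaches a point with $a\le0$ and $a'=B+\gamma H$.

*Proof.* Let $o=(0,-\varepsilon)$. Let $C$ be the convex hull of $0$ and the arc $\{o+v:\|v\|=1,\ v_1,v_2\ge\varepsilon\}$. It lies in the unit disc centered at $o$ and in the upper half-plane. Define
$$\psi(Y)=\max_{g\in C}\big\{\langle g,o+Y\rangle-\tfrac12\|g\|^2\big\}.$$
This function is nonnegative, convex and $1$-smooth. Its gradient is the projection of $o+Y$ onto $C$.

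We construct a trajectory backward from $(1,\zeta/\varepsilon)$, where the gradient is $(\varepsilon,\gamma)$. Given a point $(p,q)$ with $p\ge1$ and $0<q/p\le\zeta/\varepsilon$, and the preceding stepsize $h$, put $s=(q-\varepsilon h)/p$.

- If $s\ge\varepsilon/\zeta$, let $v=(1,s)/\sqrt{1+s^2}$, and take the predecessor $(p,q)+h(o+v)$. It equals $rv$ with $r\ge1$, so its gradient is $o+v$, as required.
- Otherwise take the predecessor $(p+h\zeta,q)$. It equals $r(\zeta,\varepsilon)-(0,\lambda)$ with $r\ge1$ and $\lambda>0$. Both $(\zeta,\varepsilon)$ and $(0,-1)$ are outer normals to $C$ at $(\zeta,0)$, so its gradient is $(\zeta,0)$, as required.

In the first case, $q/p$ falls by $\varepsilon h/p$, while $\ln p$ grows by at most $h/p$. Hence $\varepsilon\ln p+q/p\le1/\varepsilon$ as long as this case applies. Once the second case occurs, it persists and $q$ stays constant. Therefore $q\le Q:=e^{1/\varepsilon^2}/\varepsilon$ throughout. Both coordinates are nondecreasing backward in time, and the initial point $(p_0,q_0)$ has $p_0\le1+U$.

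Set
$$\phi(a,a')=\psi(a-Q/\varepsilon,\ q_0-a'),\qquad A=p_0+Q/\varepsilon,\qquad B=q_0-\zeta/\varepsilon,\qquad c=(1+Q/\varepsilon)/\varepsilon.$$
Every $g$ on the arc has $g_1\ge\varepsilon$ and $0\le g_2\le1$. For $a\le0\le a'$, the argument $Y$ of $\psi$ therefore satisfies $\langle g,o+Y\rangle\le0$, which proves property 1. Property 2 follows from monotonicity of the coordinates. The trajectory ends at $(\varepsilon c,B)$ with gradient $(\varepsilon,-\gamma)$, which proves property 3. ∎

### B. Selecting long steps

**Lemma 6.** Let $0<\eta<\theta$. For all $\gamma<1$ sufficiently close to $1$, any $x,y>0$ with $x+y+xy/\gamma=1$ satisfy $x^\eta+y^\eta\ge1$.

*Proof.* First take $\gamma=1$, so that $y=(1-x)/(1+x)$, and let $f(x)=x^\theta+y^\theta$. Its critical points in $(0,1)$ are the zeros of
$$(\theta-1)\ln(x/y)+2\ln(1+x)-\ln2.$$
The derivative of this expression, multiplied by $x(1-x^2)$, is a nonzero quadratic. So $f$ has at most three critical points. We have $f(0)=f(1/\rho)=f(1)=1$, and $1/\rho$ is critical. By Rolle's theorem, $f=1$ has no other solution. Since $f>1$ near both endpoints, $f\ge1$ throughout.

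Now let $\gamma\ge1/2$, and assume by symmetry that $x\le y$. Then $y^\eta\ge y\ge1-3x$, which settles the case $x\le3^{-1/(1-\eta)}$. On the remaining compact range, $x^\eta+y^\eta>f(x)\ge1$ at $\gamma=1$. This strict inequality persists for $\gamma$ near $1$. ∎

Fix such $\eta$ and $\gamma$. Consider a string $u_0,H_1,u_1,\dots,H_M,u_M$ with $u_i>0$ and $H_j\ge0$. Deleting the entries $H_j$ with $j\in J$ leaves $|J|+1$ pieces. Define
$$\Psi(J)=\frac{\text{product of the sums of the pieces}}{\prod_{j\in J}\gamma H_j}\in(0,\infty].$$

**Lemma 7.** We have $\min_J\Psi(J)\le(\sum_iu_i^\eta)^{1/\eta}$.

*Proof.* We use induction on $M$. The case $M=0$ is trivial.

For fixed $u$, the minimum is continuous in $H\in[0,\infty)^M$. It tends to zero as $\|H\|\to\infty$: pass to a subsequence on which each coordinate is bounded or diverges, and select the divergent ones. We may therefore assume that $H$ maximizes the minimum. Call $J$ *tight* if it attains the minimum.

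Adding an index $j$ that splits a piece into sums $x$ and $y$ multiplies $\Psi$ by
$$\frac{xy}{\gamma H_j(x+H_j+y)}.$$
This factor is strictly increasing in $x$ and $y$. For tight $J$ and $J'$, add the elements of $J'\setminus J$ one at a time to both $J\cap J'$ and $J$. Comparing the factors gives
$$\Psi(J\cup J')\,\Psi(J\cap J')\le\Psi(J)\,\Psi(J'),$$
with strict inequality if $J$ and $J'$ are disjoint and nonempty. Hence two nonempty tight sets have a nonempty tight intersection.

Some nonempty set is tight, since otherwise a small increase of $H_1$ would raise the minimum. Let $J_0$ be the smallest such set. The empty set is also tight, since otherwise a small decrease of $H_j$ with $j\in J_0$ would raise the minimum. Both facts hold at every maximizer.

Suppose $J_0$ contains distinct $i,j$ with $H_i\ge H_j$. Replace these entries by $\lambda H_i$ and $H_j/\lambda$, with $\lambda>1$ close to $1$. The nonempty tight sets keep their values, while $\Psi(\emptyset)$ increases. This gives a maximizer at which the empty set is not tight, a contradiction.

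Thus $J_0=\{j\}$. Let $x$ and $y$ be the sums on the two sides of $H_j$. The minimum equals
$$\Sigma=x+H_j+y=\frac{xy}{\gamma H_j}.$$
Lemma 6, applied to $x/\Sigma$ and $y/\Sigma$, gives $\Sigma^\eta\le x^\eta+y^\eta$. Since $\Psi$ factors across a deleted entry and $\{j\}$ is tight, the empty set is optimal on each side. The induction hypothesis now gives $x^\eta+y^\eta\le\sum_iu_i^\eta$. ∎

### C. Proof of Theorem 3

Rescale so that $L=2$. Choose $\varepsilon$ so small that the $\gamma$ of Lemma 5 satisfies Lemma 6. Among the removed steps, call those of size at least $c$ *long*.

**The instance.** Select any $k$ long steps, of sizes $\hat H_1,\dots,\hat H_k$ in chronological order. They split the other steps into lists with sums $U_1,\dots,U_{k+1}$. Apply Lemma 5 to the first $k$ lists to obtain $\phi_i,A_i,B_i$. Starting from $D_1=1$ and $\tau_1=0$, define
$$\lambda_i=D_i/A_i,\qquad\tau_{i+1}=\lambda_iB_i,\qquad D_{i+1}=\lambda_i\gamma\hat H_i.$$
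Let $\lambda=D_{k+1}/(2(U_{k+1}+c))$ and $\chi(a)=\max_{0\le g\le\lambda}(ga-g^2/2)$. On $\mathbb R^{k+1}$, put
$$F(x)=\sum_{i=1}^k\lambda_i^2\,\phi_i\Big(\frac{x^{(i)}-\tau_i}{\lambda_i},\frac{x^{(i+1)}}{\lambda_i}\Big)+\chi\big(x^{(k+1)}-\tau_{k+1}\big).$$
Each coordinate appears in at most two terms, so $F$ is $2$-smooth. Also, $F\ge0=F(0)$. Take $x_*=0$ and $x_0=(1,0,\dots,0)$.

On the orthant, term $i$ and its gradient vanish whenever $x^{(i)}\le\tau_i$. We claim that list $i$ starts with $x^{(i)}=\tau_i+D_i$, with later coordinates zero, and with earlier coordinates at most their thresholds. This is true for $i=1$. If it holds for $i\le k$, property 2 shows that only term $i$ acts during that list and the selected step that follows it. Property 3 and the projection onto the orthant then give the claim for $i+1$.

During the last list, the argument of $\chi$ stays at least $D_{k+1}/2\ge\lambda$. Hence
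$$P(x_T)\ge\frac{\lambda D_{k+1}}4\ge\frac1{8(U_{k+1}+c)}\prod_{i=1}^k\Big(\frac{\gamma\hat H_i}{U_i+c}\Big)^2.\tag{16}$$

**The selection.** Let $H_1,\dots,H_M$ be all the long steps, so $M\le K$. Let $u_0,\dots,u_M$ be the sums of the other steps before, between and after them, each increased by $c$. Then
$$\sum_iu_i\le E:=\Big(\sum_iu_i^\eta\Big)^{1/\eta}\le c\,(m+K+1)(K+1)^{1/\eta-1}.$$
Let $\Sigma$ be the sum of the whole string. For a selection $J$, let $\Gamma(J)$ be the sum of its last piece divided by $\Psi(J)$. By (16), the corresponding instance has $P(x_T)\ge\Gamma(J)^2/(8\Sigma)$.

Let $H_{(r)}$ be the $r$th largest long step, and define
$$\Lambda=\max\Big\{1,\ \max_r\ \gamma H_{(r)}r^{1/\eta}/E\Big\}.$$
Since $\sum_rr^{-1/\eta}$ converges, $\Sigma\le C_\eta\Lambda E$ for a constant $C_\eta$.

We claim that some $J$ has $\Gamma(J)\ge\Lambda$. If $\Lambda=1$, take $J=\emptyset$. Otherwise let $r$ attain the maximum, and select the $r$ largest long steps. In each of the $r$ pieces preceding them, also select a minimizing set from Lemma 7. The resulting values $\Psi_1,\dots,\Psi_r$ satisfy $\sum_i\Psi_i^\eta\le E^\eta$. By the AM–GM inequality, $\prod_i\Psi_i\le(Er^{-1/\eta})^r$. Therefore
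$$\Gamma(J)\ge\frac{(\gamma H_{(r)})^r}{\prod_i\Psi_i}\ge\Lambda^r\ge\Lambda.$$
For this selection, $P(x_T)\ge\Lambda^2/(8C_\eta\Lambda E)\ge1/(8C_\eta E)$, which proves the theorem. ∎
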